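# The Number of Constraints Needed for Database Alignment and Planted Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood alignment of $n$ users is a linear program over the unit cube, with one constraint for each row and column of a score matrix. Dai, Cullina and Kiyavash analyzed the relaxations obtained by deleting the column constraints or all the constraints. We ask how well *any* relaxation can do with a given number of linear constraints, fixed before the data are seen.

Let true and false pairs have arbitrary mutually absolutely continuous laws, and let $\kappa\to\infty$ be the expected number of errors of entrywise thresholding. In the balanced case, every relaxation with $o(\kappa/\log n)$ constraints still makes $\Omega(\kappa)$ errors with high probability. With $\kappa\operatorname{polylog}n$ random sums of row and column constraints, the number of errors falls to within a polylogarithmic factor of what any estimator can achieve on twice as many users. If alignment can be exact there, the relaxation is exact.

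For Gaussian planted matching, and for Gaussian databases with low per-feature correlation, balanced exact alignment just above the maximum likelihood threshold therefore takes $n^{7/8+o(1)}$ constraints instead of $2n$. In these two models we also find the exponent for partial alignment and for unbalanced instances, where unmatched users impose a second lower bound.

## 1 Introduction

Two anonymized data sets can often be linked because the records of the same person are correlated. In database alignment, each user has a feature in each data set. In planted matching, each candidate pair has an independent weight whose law depends on whether the pair is true. In both problems the likelihood of a matching is a product over its pairs, so maximizing it is an assignment problem.

Thresholds for database alignment were found for finite alphabets in [2] and for Gaussian features in [3]; see also [4]. Planted matching arose in particle tracking [5], and its thresholds were established in [6, 7]. More recently, [8] showed that the almost-exact threshold of the high-dimensional Gaussian model is all-or-nothing.

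The closest work is that of Dai, Cullina and Kiyavash [1], who measure the value of the constraints in the assignment program by deleting them. For balanced Gaussian instances they obtain exact alignment above signal strengths $2\log n$, $4\log n$ and $(1+\sqrt2)^2\log n$, using $2n$, $n$ and $0$ constraints respectively. Work on relaxations of other matching problems, such as [9, 10], also studies particular programs. Random aggregation of constraints was analyzed for general linear programs by Vu, Poirion and Liberti [11]. They approximate the optimal value, with an accuracy that depends on the norm of a dual solution. Lower bounds on the loss of value under such projections appear in [12]. We know of no earlier bound on how many constraints are needed to recover a planted matching.

We optimize over all systems of constraints. For balanced instances, the number of constraints needed is, up to logarithmic factors, the number of errors made with no constraints. Below that number, no system improves on thresholding by more than a constant factor. Above it, a random system competes with every estimator run on a population twice as large. The construction combines random aggregation, as in [11], with a proof that the assignment program has a sparse approximate dual solution, which is the main technical step. The converse adapts the sample compression argument of Littlestone and Warmuth [13]. For the Gaussian models of [1] we extend the answer to unbalanced instances.

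## 2 Model

### 2.1 Notation

There is a set $\mathcal U$ of $n$ rows and a set $\mathcal V$ of $n+s$ columns, where $s\ge0$. We write $L=\log|\mathcal V|$. A *matching* is an injection $\mathcal U\to\mathcal V$, identified with its $0/1$ matrix. The true matching $M$ is uniformly random. The pairs $(u,M(u))$ are *true*, all other pairs are *false*, and the $s$ unused columns are *spare*.

All parameters may depend on $n$, which is assumed large. "Whp" means with probability $1-o(1)$.

### 2.2 Correlated Databases

Let $P$ be a law of pairs $(X,Y)$, and let $Q$ be the product of its marginals. Given $M$, the pairs $(X_u,Y_{M(u)})$ are independent with law $P$. Spare columns have independent features with the law of $Y$. The observation at $(u,v)$ is $(X_u,Y_v)$.

For Gaussian databases we use the canonical form of [1, Appendix B], in which the coordinates are independent pairs of standard normals with correlations $\rho_i$. The signal strength is the mutual information $\zeta=-\frac12\sum_i\log(1-\rho_i^2)$.

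### 2.3 Planted Matching

Given $M$, the observations at different pairs are independent. They have law $P$ at true pairs and law $Q$ at false pairs. In the Gaussian case $P=\mathcal N(\mu,1)$, $Q=\mathcal N(0,1)$ and $\zeta=\mu^2/2$.

In both models we assume that $P$ and $Q$ are mutually absolutely continuous. We put $G=\log(dP/dQ)$ and write $G_{uv}$ for its value at $(u,v)$. Thus $\mathbb E_Qe^G=\mathbb E_Pe^{-G}=1$. For databases, we also have $\mathbb E_Q[e^G\mid X]=\mathbb E_Q[e^G\mid Y]=1$.

### 2.4 Algorithms

**Definition 1.** A *relaxation with $r$ constraints* maximizes $\langle \mathbf G-\tau,\mathbf m\rangle$ over $\mathbf m\in[0,1]^{\mathcal U\times\mathcal V}$, subject to $r$ linear equations or inequalities that every matching satisfies. The constraints and the number $\tau=O(L)$ may be random, but are independent of the instance. The *number of errors* is the largest value of $\|\mathbf m-M\|_1$ over optimal $\mathbf m$. Alignment is *exact* if this number is zero.

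The bounds $0\le m_{uv}\le1$ are not counted. The three algorithms of [1] are relaxations in this sense:

- **Maximum likelihood estimation** requires row sums equal to $1$ and column sums at most $1$.
- **Maximum row estimation** keeps only the row constraints.
- **Threshold testing** has no constraints.

**Definition 2.** The *aggregated relaxation* with parameter $z\ge1$ has $\tau=L$. It draws $R=\lceil zL^6\rceil$ groups $T\subseteq\mathcal U$ and $R$ groups $T'\subseteq\mathcal V$, putting each element in each group independently with probability $q=1/(zL^2)$. Its constraints are
$$\sum_{u\in T}\sum_v m_{uv}=|T|,\qquad \sum_{v\in T'}\sum_u m_{uv}\le|T'|.$$

## 3 Results

The general results are stated in terms of
$$\kappa=n\,\mathbb E_P\min\{1,e^{L-G}\}=nP(G\le L)+n|\mathcal V|\,Q(G>L).$$
We have $\kappa\le n$. Up to a factor $1+o(1)$, $\kappa$ is the expected number of errors of threshold testing at $\tau=L$.

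**Condition 1 (Gaussian regime).** The model is Gaussian planted matching, or Gaussian database alignment with $\max_i|\rho_i|=o(1)$. The signal is $\zeta=(x+o(1))\log n$ for a fixed $x>0$. Either $s=n^{\alpha+o(1)}$ for a fixed $\alpha\ge0$, or $s=0$, in which case we set $\alpha=0$.

Under this condition, put $\nu=\max\{\alpha,1\}$. For fixed $\beta\in(0,1]$, define
$$\chi(x)=1-\frac{(x-\nu)^2}{4x},\qquad x_{\rm T}=\big(\sqrt{\nu+\beta}+\sqrt\beta\big)^2,\qquad x_{\rm R}=\big(\sqrt\nu+\sqrt\beta\big)^2,$$
$$x_{\rm ML}=\begin{cases}1+2\sqrt{\beta(1-\beta)}&\beta\le\min\{1-\alpha,\frac12\},\\ 2&\frac12<\beta\le1-\alpha,\\ (\sqrt\alpha+\sqrt\beta)^2&1-\alpha<\beta\le\alpha,\\ 2(\alpha+\beta)&\beta>\max\{\alpha,1-\alpha\}.\end{cases}$$
These three thresholds are the achievability boundaries in [1]. They satisfy $\nu<x_{\rm ML}\le x_{\rm R}<x_{\rm T}$, and $x_{\rm ML}=x_{\rm R}$ when $\alpha\ge1$. We use two consequences of [1, Theorems 3.1–3.3], both only in the proof of Theorem 3.3.

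- **(F1)** Under Condition 1 with $x>x_{\rm ML}$, maximum likelihood makes $O(n^{1-\beta-\varepsilon})$ errors in expectation for some $\varepsilon>0$.
- **(F2)** In either Gaussian model, with any correlations, if $s=0$ and $\zeta\ge2\log n+\omega(1)$, it makes $o(1)$ errors in expectation.

### 3.1 Achievability

**Theorem 3.1 (Row and column groups).** Let $k=k(n)\ge0$ be an integer. Suppose that, for the same $P$ and $Q$ but with $2n$ rows and $2s$ spare columns, some estimator whp returns a matching with at most $k$ wrong rows. Then the aggregated relaxation with $z=(\kappa+s+1)L^4$, which has
$$O\big((\kappa+s+1)L^{10}\big)$$
constraints, whp makes at most $kL^5$ errors on the original instance. In particular, it is whp exact if $k=0$.

**Theorem 3.2 (Row groups only).** Let $k_{\rm row}$ count the rows $u$ with $G_{uv}\ge G_{uM(u)}-1$ for some $v\ne M(u)$. The row groups alone, with $z=(\kappa+1)L$, give a relaxation with $O((\kappa+1)L^7)$ constraints that whp makes $O(Lk_{\rm row})$ errors.

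**Theorem 3.3 (Gaussian models).** Under Condition 1, the following numbers of constraints suffice whp for at most $n^{1-\beta}$ errors when $\beta<1$, and for exact alignment when $\beta=1$.

| Signal | Constraints |
|---|---|
| $x>x_{\rm T}$ | $0$ |
| $x_{\rm R}<x<x_{\rm T}$ | $n^{\chi(x)+o(1)}$ |
| $x_{\rm ML}<x<x_{\rm R}$ | $n^{\max\{\chi(x),\alpha\}+o(1)}$ |

Moreover, in either Gaussian model and with any correlations, if $s=0$ and $\zeta\ge2\log n+\omega(1)$, then $O(n^{7/8}\log^{10}n)$ constraints suffice whp for exact alignment.

### 3.2 Converse results

**Theorem 3.4 (Few constraints do not help).** There is an absolute constant $c>0$ such that every relaxation with at most $c\kappa/L$ constraints makes at least $c\kappa$ errors, with probability at least $1-2e^{-c\kappa}$. This remains true if each score $G_{uv}-\tau$ is replaced by any fixed function of the observation at $(u,v)$.

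**Theorem 3.5 (The cost of spare columns).** Let $1\le j\le s$. Suppose that whp there are $j$ false pairs $(u,v)$, in distinct rows and distinct columns, with $G_{uv}\ge G_{uM(u)}+1$. Then every relaxation with $o(s/L)$ constraints whp makes $\Omega(j/L^2)$ errors.

**Theorem 3.6 (Gaussian models).** Assume Condition 1 and fix $\varepsilon>0$. In the last two rows of the table, lowering the exponent of the number of constraints by $\varepsilon$ forces more than $n^{1-\beta}$ errors whp. If $s=0$ and $x=2$, every relaxation with at most $n^{7/8-\varepsilon}$ constraints whp makes at least $n^{7/8-o(1)}$ errors.

The achievability results are proved in Appendix B and the converses in Appendix C.

### 3.3 Interpretation and intuition behind results

#### 3.3.1 Errors of threshold testing as a count of constraints

By duality, a relaxation is a threshold test whose thresholds depend on $r$ multipliers. These are determined by at most $r$ scores, so they cannot be tuned to correct many more than $r$ errors.

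In the other direction, the multipliers of the full program are prices on rows and columns. If only about $\kappa$ prices must differ from a default value, then about $\kappa$ random groups can reproduce them.

#### 3.3.2 Why price changes do not spread far

Changing one price can force changes along alternating paths, so it is not obvious that few changes suffice. If many forcing paths are disjoint, they create many competitors to the true matching. If many pass through one user, their halves can be recombined into quadratically many paths, which again creates many competitors. A likelihood ratio identity limits the total weight of competitors in both cases.

#### 3.3.3 Jump at the boundary of maximum row estimation

A sum of row constraints is always tight at $M$. A sum of column constraints is tight only if its group has no spare column, so useful groups have size about $n/s$. About $s$ such groups are needed to cover the columns.

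For exact alignment with $7/16<\alpha<1$, the exponent of the number of constraints therefore jumps from $7/16$ to $\alpha$ as $x$ decreases through $4$.

## 4 Open questions and future work

Our upper and lower bounds differ by a power of $L$, and we do not know the correct power. Theorem 3.1 compares with a doubled instance. This does not affect the Gaussian exponents, but we do not know whether it can be avoided in general. For unbalanced instances we match the bounds only under Condition 1 or when $s=O(\kappa)$. Finally, our guarantees hold with high probability, whereas the achievability bounds of [1] hold in expectation.

## Appendix A. Algorithms

Put $g=G-L$ and $\delta=1/6$. The definition of $\kappa$ gives, for $a\ge0$,
$$nP(g<a)\le e^a\kappa,\qquad n|\mathcal V|\,Q(g>-a)\le e^a\kappa.\tag{1}$$
Let $\mathcal E$ be the event that $g\ge-3L$ at all true pairs and $g\le2L$ at all false pairs. Markov's inequality for $e^{-G}$ and $e^G$, with a union bound, gives $\Pr[\mathcal E]\ge1-2/|\mathcal V|$.

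Call row prices $y_u$ and column prices $p_v\ge0$ *$z$-admissible* if the following hold.

1. All prices have absolute value at most $14L$.
2. $y$ is constant outside a set of at most $z$ rows.
3. Either $p\equiv0$, or $p$ is constant outside a set of at most $z$ columns that includes the spare ones.
4. $y_u+p_v\ge g_{uv}+\delta$ at every false pair.

Their *defect* is
$$\Delta=\sum_u\big(y_u+p_{M(u)}-g_{uM(u)}+\delta\big)_++\sum_{v\text{ spare},\ p_v>0}(p_v+1).$$

**Lemma 1 (Certificate).** Fix an instance that has $z$-admissible prices with defect $\Delta$. Then the aggregated relaxation makes at most $12\Delta$ errors, whp over the groups and uniformly in the instance. If $p\equiv0$, the column groups may be omitted.

*Proof.* We first approximate the prices by combinations of groups. Let $K$ be the exceptional set of rows, and let $y_0$ be the price outside it. Give a group $T$ the coefficient
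$$\lambda_T=\frac{y_0}{Rq(1-q)^{|K|}}\ \text{ if }T\cap K=\emptyset,\qquad \lambda_T=\frac{y_w}{Rq(1-q)^{|K|-1}}\ \text{ if }T\cap K=\{w\},$$
and $\lambda_T=0$ otherwise. Put $\tilde y_u=\sum_{T\ni u}\lambda_T$.

The mean of $\tilde y_u$ is $y_u$ if $u\in K$, and is $y_0+q\sum_{w\in K}y_w=y_0+O(1/L)$ otherwise. Since $(1-q)^{|K|}\ge1/2$ and $Rq\ge L^4$, its $R$ independent summands are $O(L^{-3})$ and have total variance $O(L^{-2})$. By Bernstein's inequality and a union bound, $\|\tilde y-y\|_\infty\le1/24$ except with probability $e^{-\Omega(L^2)}$.

Define $\tilde p$ in the same way. Its coefficients are nonnegative, and $\tilde p_v=0$ at each spare column with $p_v=0$. Summing the constraints with these coefficients shows that every feasible $\mathbf m$ satisfies
$$\sum_{u,v}(\tilde y_u+\tilde p_v)(m_{uv}-M_{uv})\le\sum_{v\text{ spare}}\tilde p_v.$$
The reduced score $g_{uv}-\tilde y_u-\tilde p_v$ is at most $-1/12$ at a false pair. At a true pair it is at least $1/12$ minus that pair's term in $\Delta$. Hence
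$$\langle\mathbf g,\mathbf m-M\rangle\le\Delta-\tfrac1{12}\|\mathbf m-M\|_1.$$
The left side is nonnegative for optimal $\mathbf m$, because $M$ is feasible. ∎

## Appendix B. Achievability proofs

### B.1 Proof of Theorem 3.2

Work on $\mathcal E$. Call a row exceptional if its true pair has $g<\delta$ or one of its false pairs has $g>-\delta$. By (1), whp there are at most $(\kappa+1)L$ exceptional rows. For these rows put
$$y_u=\max\Big\{-4L,\ \max_{v\ne M(u)}g_{uv}+\delta\Big\},$$
and set all other prices to zero. These prices are admissible. A row contributes to $\Delta$ only if it is exceptional and is counted by $k_{\rm row}$, and it contributes at most $8L$. Lemma 1 completes the proof. ∎

### B.2 Proof of Theorem 3.1

The prices in B.1 give $O((\kappa+1)L^2)$ errors whp. This settles the case $k>\kappa+1$, so assume $k\le\kappa+1$.

Generate the instance from a *doubled instance* with $2n$ rows and $2s$ spare columns. Keep a uniformly random half of its true pairs and, independently, a uniformly random half of its spare columns. Let $e^{-\Lambda}$ be the posterior probability of the true matching in the doubled instance.

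Lemma 4 below takes an integer $D\ge1$ and a number $\eta>0$. On $\mathcal E$, it produces sets $K,F$ and $(|K|+|F|+s)$-admissible prices with $\Delta\le28L|F|$. With $\mathcal A=\{\Lambda\le\eta\}$, these sets satisfy
$$\begin{aligned}\mathbb E[1_{\mathcal A}|K|]&=O\big(L(D\eta+\kappa\log 2D)\big),\\ \mathbb E[1_{\mathcal A}|F|]&=O\big(L^2(\eta+1/n+\kappa D^{-1}\log2D)\big),\\ \Pr[\mathcal A,\ F\neq\emptyset]&=O(\eta+1/n+\kappa/D).\end{aligned}\tag{2}$$

*Case $k\ge1$.* Take $\eta=3k\log(2|\mathcal V|)$ and $D=\lceil(\kappa+1)/k\rceil$. At most $(2|\mathcal V|)^{2k}$ matchings of the doubled instance differ from the estimator's output in at most $k$ rows. Among them, those with posterior probability below $e^{-\eta}$ have total posterior probability $o(1)$. Hence $\mathcal A$ holds whp.

The first two bounds in (2) are $O((\kappa+1)L^2)$ and $O(kL^3)$. By Markov's inequality, whp $|K|+|F|+s\le z$ and $|F|\le kL^{7/2}$. Lemma 1 gives at most $kL^5$ errors.

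*Case $k=0$.* The estimator is correct whp, so the posterior probability of its output tends to $1$ in probability. Thus $\mathcal A$ holds whp for some $\eta=o(1)$. Take $D=\lceil(\kappa+1)L\rceil$. By (2), whp $F=\emptyset$ and $|K|+s\le z$. Lemma 1 then gives exact alignment. ∎

### B.3 Proof of Theorem 3.3

For $x>\nu$, Lemma 8 shows that both terms of $\kappa$ have exponent $\chi(x)$. Hence
$$\kappa=n^{\chi(x)+o(1)}.\tag{3}$$
The function $\chi$ decreases on $(\nu,\infty)$, and $\chi(x_{\rm T})=1-\beta$. Threshold testing and Markov's inequality give the first row of the table. The third row follows from Theorem 3.1 and (F1), since doubling changes neither $x$ nor $\alpha$.

For the second row, put $g_0=2\sqrt{\nu x}-x$ and $J=(\sqrt x-\sqrt\nu)^2>\beta$. By Lemma 8, the expected number of rows with $G_{uM(u)}\le g_0\log n$ is $n^{1-J+o(1)}$. For a given false pair $(u,v)$, the same lemma gives
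$$\Pr\big[G_{uM(u)}\ge g_0\log n,\ G_{uv}\ge G_{uM(u)}-1\big]\le n^{-J'+o(1)},\qquad J'=\min_{a\ge g_0}\frac{x^2+a^2}{2x}.$$
If $g_0\ge0$, then $J'=\nu+J$. Otherwise $x>4\nu$ and $J'=x/2>\nu+\beta$. Summing over the $n^{1+\nu+o(1)}$ false pairs gives $\mathbb Ek_{\rm row}=O(n^{1-\beta-\varepsilon})$ for some $\varepsilon>0$. Theorem 3.2 now applies.

For the last statement, let $\theta\in[0,1]$. Gaussian databases satisfy
$$\mathbb E_Pe^{-\theta G}=\prod_i\Big(\frac{(1-\rho_i^2)^\theta}{1-\theta^2\rho_i^2}\Big)^{1/2}\le e^{-\theta(1-\theta)\zeta},$$
by a Gaussian integral and Bernoulli's inequality, as in [1]. For Gaussian planted matching the expectation equals the right side. Taking $\theta=1/4$ gives
$$\kappa\le n\,\mathbb E_Pe^{(L-G)/4}\le n^{5/4}e^{-3\zeta/16}\le n^{7/8}.$$
Apply Theorem 3.1 with $k=0$, using (F2). ∎

## Appendix C. Converse proofs

We condition on the constraints and on $\tau$. We also replace each equation by two inequalities, which at most doubles $r$. The constraints then read $\langle \mathbf A^l,\mathbf m\rangle\le b_l$ for $1\le l\le r$.

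### C.1 Proof of Theorem 3.4

Add slack variables, so that the constraint matrix has rank $r$. Number the pairs $e=1,\dots,n|\mathcal V|$ and add $\varepsilon^e$ to the score of pair $e$. The perturbed program has an optimal basis of $r$ variables. At the corresponding vertex, a nonbasic pair has value $1$ if its reduced score is positive and value $0$ if it is negative.

There are finitely many bases and vertices. So one basis $B$ and one vertex $\hat{\mathbf m}$ occur along a sequence $\varepsilon\downarrow0$, and $\hat{\mathbf m}$ is optimal for the original scores.

The reduced score of a nonbasic pair $e$ is a nonzero polynomial in $\varepsilon$, since $\varepsilon^e$ has coefficient $1$. Its sign for small $\varepsilon$ depends only on $B$, the scores of the pairs in $B$, and the observation at $e$. Thus $B$ and its scores define a test for each nonbasic pair, and $\hat{\mathbf m}$ records the outcomes of these tests.

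Now fix any basis $B$, optimal or not. Reveal the partners, if any, of the rows and columns that it meets. Condition on the observations among all these rows and columns, and then delete them. At most $2r$ rows and $2r$ columns are deleted. What remains is an independent instance of the model, on which the tests defined by $B$ are fixed.

Since $r\le n/4$, Lemma 5 shows that these tests make at most $c_0\kappa$ errors with probability at most $2e^{-c_0\kappa}$. There are at most $\binom{n|\mathcal V|+r}{r}\le e^{3rL}$ bases. A union bound proves the theorem for small enough $c$. ∎

### C.2 Proof of Theorem 3.5

The convex hull of the matchings is defined by nonnegativity and the row and column constraints. By Farkas' lemma, we can therefore write
$$A^l_{uv}=y^l_u+p^l_v-h^l_{uv},\qquad p^l,h^l\ge0,\qquad b_l\ge\sum_uy^l_u+\sum_vp^l_v.$$
Fix these representations before drawing the instance. Let $S$ be the set of spare columns.

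Let $\hat{\mathbf m}$ be optimal, with multipliers $\lambda_l\ge0$, and put $k=\|\hat{\mathbf m}-M\|_1$. Write $p=\sum_l\lambda_lp^l$ and $h=\sum_l\lambda_lh^l$. On $\mathcal E$, complementary slackness gives
$$\sum_{v\in S}p_v+\sum_uh_{uM(u)}\le\sum_l\lambda_l\big(b_l-\langle\mathbf A^l,M\rangle\big)\le\langle\mathbf G-\tau,\hat{\mathbf m}-M\rangle=O(Lk).\tag{4}$$

For all but at most $k$ of the $j$ given pairs, $\hat m_{uM(u)}>0$ and $\hat m_{uv}<1$. The reduced score is then nonnegative at $(u,M(u))$ and nonpositive at $(u,v)$. Subtracting the two gives
$$1\le G_{uv}-G_{uM(u)}\le p_v+h_{uM(u)}.\tag{5}$$

Let $E$ be the set of columns of the $j$ pairs. We may select the pairs first and then give the columns uniformly random labels. So each of $S$ and $E$ is a uniformly random set of its size. (If the pairs do not exist, choose any $j$ columns before labelling.)

For each $l$, sort the columns by decreasing $p^l_v$. Cut the list into blocks of size $d=\lceil3|\mathcal V|L/s\rceil$, the last possibly shorter. There are at most $|\mathcal V|^2$ blocks in all. The following statements hold whp.

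- Every full block meets $S$. A given one misses it with probability at most $(1-s/|\mathcal V|)^d\le e^{-3L}$.
- Every block has at most $24L$ elements of $E$. Since $dj/|\mathcal V|\le4L$, a given one has more with probability at most $(e/6)^{24L}$.
- At least half of $E$ lies outside the first block of every list. The first blocks cover at most $rd=o(|\mathcal V|)$ columns, so this follows from Markov's inequality.

Let $E'$ be the part of $E$ outside all first blocks. In list $l$, each column of $E'$ has price at most that of a spare column in the preceding block. Hence
$$\sum_{v\in E'}p^l_v\le24L\sum_{v\in S}p^l_v$$
for every $l$, and the same inequality holds for $p$. Sum (5) over the pairs with column in $E'$ for which it holds, and use (4). This gives $j/2-k\le O(L^2k)$, so $k=\Omega(j/L^2)$. ∎

### C.3 Proof of Theorem 3.6

Theorem 3.4 and (3) prove every assertion in which the exponent is $\chi(x)$, including the case $s=0$, $x=2$.

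It remains to treat the third row when $\alpha>\chi(x)$. Then $\nu=1$, $1<x<(1+\sqrt\beta)^2$ and $\alpha>1-\beta$. We verify the hypothesis of Theorem 3.5.

Split the true pairs into two halves. Put $g_0=2\sqrt x-x$ and fix a small $a>0$. Count the pairs $(u,v)$, with row $u$ in the first half and column $v$ in the second, for which
$$G_{uM(u)}\le g_0\log n,\qquad G_{uv}\ge(g_0+a)\log n.$$
By Lemma 8, the mean count is $n^{2-J_1-J_2+o(1)}$, where
$$J_1=(\sqrt x-1)^2<\beta,\qquad J_2=\frac{(2\sqrt x+a)^2}{4x}>1.$$
For small $a$, this exponent exceeds $1-\beta$.

The expected number of ways to choose two counted pairs in one row is $n^{3-J_1-2J_2+o(1)}$. For one column it is $n^{3-2J_1-2J_2+o(1)}$. Both are negligible compared with the mean, because $J_2>1$. Indicators that share neither a row nor a column are independent.

By Chebyshev's inequality, the count is whp $1+o(1)$ times its mean. By Markov's inequality, this remains true after we discard pairs that share a row or column. So Theorem 3.5 applies with $j=\lceil n^{1-\beta+a'}\rceil\le s$ for some $a'>0$. ∎

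## Appendix D. Combinatorial analysis

### D.1 Walks and moves

Relabel so that $M(i)=i$. *User* $i\le n$ consists of row $i$ and column $i$, and users $n+1,\dots,n+s$ are the spare columns. We add a symbol $*$, which will keep the column prices nonnegative. Put
$$\sigma=\log\frac{2|\mathcal V|}{2s+1},\qquad t_i=g_{ii}-\delta,\qquad f_{ij}=g_{ij}+\delta+\sigma1_{\{j>n\}}\ \ (i\ne j),\qquad f_{*j}=-\sigma.$$
Here $0<\sigma\le L+\log2$. Throughout this appendix we work on $\mathcal E$, so that $t_i\ge-4L$ and $f_{ij}\le4L$. Outside $\mathcal E$, all sets constructed below are taken to be empty.

A *walk* is a sequence $i_0,\dots,i_h$ with $h\ge1$ in which consecutive terms differ. We require $i_0\in[n]\cup\{*\}$, $i_h\in[n+s]$, and all other terms in $[n]$. Its *gain* is
$$\gamma=\sum_{a=1}^hf_{i_{a-1}i_a}-\sum_{a=1}^{h-1}t_{i_a}.$$
We use the following terms.

- A *chain* is a walk with no repeated term, except that $i_0=i_h$ is allowed.
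- An end of a chain is *free* if it lies in $[n]$. A closed chain has two free ends. Users of a chain that are not free ends are *inner*.
- A *cycle* is a cyclic sequence of at least two distinct users in $[n]$. It has no ends, and its gain subtracts $t_i$ for all its users.
- A *move* is a cycle or a chain with $h\ge2$. We write $|C|$ for the number of users of a move $C$.

Moves without free ends are the elementary misalignments of [1]. For a function $\varphi:\mathbb R\to[0,1]$, the *weight* of a move is
$$w_\varphi(C)=e^{\gamma(C)+|C|/3}\prod_e\varphi(G_e),$$
where $e$ runs over the steps at its free ends.

A *$\varphi$-packing* assigns numbers $0\le\xi_C\le w_\varphi(C)$ to the moves, as a function of the instance and $M$. It must be of one of two types, with the type the same for all instances.

- **Type I:** for a fixed $\ell$, only moves with $|C|\le\ell$ are used, and $\sum_{C\ni i}\xi_C\le1/\ell$ for every user $i$.
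- **Type II:** $\sum_C\xi_C\le1$.

Lemma 7 shows that every $\varphi$-packing satisfies
$$\mathbb E\Big[1_{\mathcal A}\sum_C\xi_C\Big]\le2\eta+20n\,\mathbb E_P\varphi(G),\tag{6}$$
where $\mathcal A=\{\Lambda\le\eta\}$ as in B.2.

### D.2 Removing obstacles

Put $\ell=2\lceil24L\rceil$ and $\varphi_0\equiv e^{-2L}$. An *obstacle* is a move with $|C|\le\ell$ and $w_{\varphi_0}(C)\ge1$. Let $F_0$ be the set of users of a maximal family of disjoint obstacles. Every obstacle meets $F_0$.

Assigning $1/\ell$ to each member of this family gives a packing of type I. Assigning $1$ to a single member gives one of type II. By (6),
$$\mathbb E[1_{\mathcal A}|F_0|]\le\ell^2(2\eta+20/n),\qquad \Pr[\mathcal A,\ F_0\ne\emptyset]\le2\eta+20/n.\tag{7}$$

**Lemma 2.** The following hold for walks and moves that avoid $F_0$.

(a) A move has negative gain if it has no free end or has more than $\ell$ users.

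(b) Every walk can be shortened to a chain with the same ends and no smaller gain, by deleting terms.

(c) Every walk has gain at most $4L$.

*Proof.* A move with $|C|\le\ell$ that avoids $F_0$ is not an obstacle. So $\gamma(C)+|C|/3$ is less than $2L$ times its number of free ends.

A move with more than $\ell$ users can be cut into consecutive chains, each with between $\ell/2$ and $\ell-1$ steps. Each piece has between $\ell/2$ and $\ell$ users, and hence gain less than $4L-\ell/6\le-4L$. Rejoining the pieces adds $-t_i\le4L$ at each cut, and there are no more cuts than pieces. This proves (a).

If a walk is not a chain, choose $a<b$ with $i_a=i_b$, $(a,b)\ne(0,h)$ and $b-a$ minimal. Deleting $i_{a+1},\dots,i_b$ subtracts the gain of a cycle, which is negative by (a). Repeating this proves (b).

By (b), it suffices to prove (c) for chains. For $h=1$ use $f_{ij}\le4L$, and for $h\ge2$ use the bounds above. ∎

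### D.3 Splicing

Let $K_0$ consist of the users $i\in[n]$ for which $t_i<0$, or some $f_{ij}$ is positive, or some $f_{ji}$ is positive. By (1) and $se^\sigma\le|\mathcal V|$, we have $\mathbb E|K_0|\le4e^\delta\kappa$.

A chain is *violating* if it avoids $F_0$, has positive gain, and has no free end in $K_0$. Such a chain cannot have $h=1$. By Lemma 2, it is a move with at most $\ell$ users and with one or two free ends. The steps at its free ends have $G\le L$. Put $\varphi_d(G)=d^{-1}1_{\{G\le L\}}$ for $d\ge1$. Then every violating chain satisfies
$$w_{\varphi_d}(C)\ge d^{-(\text{number of free ends})},\qquad\text{and}\qquad n\,\mathbb E_P\varphi_d(G)\le\kappa/d.\tag{8}$$

**Lemma 3 (Splicing).** Suppose $d$ violating chains each have two free ends, no user is an end of two of them, and all share an inner user. Then we can form between $d^2/4$ and $d^2$ distinct violating chains, called *splices*, with the following properties. Each splice has two parents, possibly equal, among the given chains. It starts where one parent starts, ends where the other ends, and uses only their users. Each given chain is a parent of at most $d$ splices.

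*Proof.* Cut each chain at the common user. Write the gain of chain $a$ as $\gamma'_a+\gamma''_a$, where $\gamma'_a$ is the gain of its first part. Order the chains so that $\gamma'_1\ge\dots\ge\gamma'_d$.

For $a\le\lceil d/2\rceil\le b$, follow the first part of chain $a$ by the second part of chain $b$. This walk has gain
$$\gamma'_a+\gamma''_b\ge\gamma'_b+\gamma''_b>0.$$
Lemma 2(b) shortens it to a violating chain. Different pairs $(a,b)$ give different pairs of ends. There are between $d^2/4$ and $d^2$ pairs $(a,b)$, and each index occurs in at most $d$ of them. ∎

### D.4 Sparse prices

**Lemma 4.** For every integer $D\ge1$ and every $\eta>0$, there are sets of users $K,F$ that satisfy (2) and have the following property. On $\mathcal E$ there are $(|K|+|F|+s)$-admissible prices with defect at most $28L|F|$.

*Proof.* **The sets.** Choose a maximal family $\mathcal C$ of violating chains in which no user is a free end of two chains, and no user is inner to more than $D$ chains. Let $F_1$ be the set of users that are inner to exactly $D$ of them, and put $F=F_0\cup F_1$. Let $K$ consist of $K_0$ and the free ends of $\mathcal C$, with the users of $F$ removed.

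By maximality and Lemma 2(b),
$$\text{a walk that avoids }F\text{ and has no end in }K\text{ has gain at most }0.\tag{9}$$

**Their sizes.** First consider the chains of $\mathcal C$ with one free end. Each user lies on at most $D+1\le2D$ of them. By (8), assigning each the value $1/(2D\ell)$ gives a $\varphi_D$-packing of type I. By (6), their number, multiplied by $1_{\mathcal A}$, has mean at most $2\ell(2D\eta+20\kappa)$.

Divide the chains with two free ends into *bundles* as follows. Pick a user that is inner to the largest number of remaining chains, remove those chains as one bundle, and repeat. For a power of two $d\le D$, let $\mathcal C_d$ be the union of the bundles whose size lies in $[d,2d)$.

When the first of these bundles was removed, each user was inner to fewer than $2d$ remaining chains. So each user lies on at most $2d$ chains of $\mathcal C_d$. Apply Lemma 3 to every bundle of $\mathcal C_d$. This gives at least $d|\mathcal C_d|/4$ distinct splices, and each user lies on at most $4d^2$ of them.

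By (8), assigning $1/(4d^2\ell)$ to each splice gives a $\varphi_d$-packing of type I. Hence
$$\mathbb E[1_{\mathcal A}|\mathcal C_d|]\le16\ell(2d\eta+20\kappa).$$
Summing over $d$ and adding the chains with one free end,
$$\mathbb E[1_{\mathcal A}|\mathcal C|]=O\big(L(D\eta+\kappa\log2D)\big).$$
We have $|K|\le|K_0|+2|\mathcal C|$ and $|F_1|\le\ell|\mathcal C|/D$. Together with (7), this gives the first two bounds in (2).

If $F_1\ne\emptyset$, some user is inner to $D$ chains of $\mathcal C$. If at least half of these have one free end, assign $1/D$ to each of those. Otherwise, splice the ones with two free ends and assign $1/D^2$ to each splice. Either way we obtain a $\varphi_D$-packing of type II with total value at least $1/16$. So
$$\Pr[\mathcal A,\ F_1\ne\emptyset]\le16(2\eta+20\kappa/D).$$
With (7), this proves the third bound in (2).

**The prices.** We use the usual construction of potentials from longest paths. The *adjusted gain* of a walk is its gain, minus $4L$ if it starts in $K$. For $j\in K$, let $b_j$ be the largest adjusted gain of a walk that avoids $F$ and ends at $j$. Put
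$$a_j=\min\{t_j-b_j,\,4L\}.$$
By Lemma 2, the maximum exists and is at most $4L$. The walk $(*,j)$ gives $b_j\ge-\sigma$. Also $-8L\le a_j\le4L$. Put $a=b=0$ outside $K\cup F$, and $a=b=12L$ on $F$.

We claim that $a_i+b_j\ge f_{ij}$ for every false pair. If $i$ or $j$ lies in $F$, the left side is at least $4L$, which suffices.

Otherwise, there is a walk that avoids $F$, ends at $j$, and has adjusted gain $f_{ij}-a_i$. If $i\notin K$ or $a_i=4L$, it is the single step $(i,j)$. In the remaining case $a_i=t_i-b_i$, and we extend a walk attaining $b_i$ by that step. When $j\in K$, the adjusted gain is at most $b_j$ by definition. When $j\notin K$, it is at most $0=b_j$, by Lemma 2(c) if the walk starts in $K$ and by (9) if it does not. This proves the claim.

For $i\in[n]\setminus F$ we have $a_i+b_i\le t_i$. For $i\in[n]\cap F$ we have $a_i+b_i-t_i\le28L$. Now put
$$y_i=a_i-\sigma,\qquad p_j=b_j+\sigma1_{\{j\le n\}}.$$
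These prices are bounded by $14L$, satisfy $p\ge0$, and obey the inequality at every false pair. They equal $(-\sigma,\sigma)$ on $[n]\setminus(K\cup F)$, and spare columns outside $F$ have price zero. Only users of $F$ contribute to the defect, and each contributes at most $28L$. ∎

## Appendix E. Concentration inequalities

We use the lower tail bound for self-bounding functions [14]. Let $H\ge0$ be a function of independent variables, and let $H_v$ not depend on variable $v$. If $0\le H-H_v\le1$ and $\sum_v(H-H_v)\le H$, then $\Pr[H\le\mathbb EH/2]\le e^{-\mathbb EH/8}$.

**Lemma 5 (Entrywise tests).** Consider an instance with $n'\in[n/2,n]$ rows and between $|\mathcal V|/2$ and $|\mathcal V|$ columns. For each pair, fix a test that accepts or rejects it using only its own observation. For an absolute constant $c_0>0$, the tests make at most $c_0\kappa$ errors with probability at most $2e^{-c_0\kappa}$.

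*Proof.* The measure $\pi=\min\{P,|\mathcal V|Q\}$ has total mass $\kappa/n$. Call a pair *strict* if its test rejects a set of $\pi$-measure at least $\kappa/(2n)$. Otherwise call it *lax*.

*At least half the pairs are strict.* The number of strict true pairs has mean at least $n'/2$. Exposing one value of $M$ changes its conditional mean by at most $2$. By Azuma's inequality, it is at least $n'/4$ except with probability $e^{-n'/128}$. Given $M$, these pairs are rejected independently, each with probability at least $\kappa/(2n)$. A Chernoff bound and $\kappa\le n$ finish this case.

*At least half the pairs are lax.* Fix $M$. There are at least $n|\mathcal V|/10$ lax false pairs. Split the users into two sides so that at least a quarter of these pairs have their row on the first side and their column on the second. A random split shows that this is possible. Keep only those pairs. The features of the rows and columns that they involve are all independent.

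Call a kept pair a *hit* if it is accepted and an independent coin of bias $\min\{1,e^G/|\mathcal V|\}$ comes up heads. The probability of a hit is the $\pi$-measure of the acceptance set divided by $|\mathcal V|$, which is at least $\kappa/(2n|\mathcal V|)$. Conditionally on either the row feature or the column feature, it is at most $1/|\mathcal V|$. In planted matching there are no features, and such conditioning is omitted.

Let $W$ count the rows that contain a hit. Given a row's feature, its hits are independent and their probabilities sum to at most $1$. So the row contains a hit with probability at least half that sum. Therefore $\mathbb EW\ge\kappa/160$.

Let $H$ be the conditional mean of $W$ given the column features of the second side. Let $H_v$ be the same quantity with column $v$ deleted. Then $H-H_v$ is the conditional mean number of rows whose only hit is in column $v$. It follows that $0\le H-H_v\le n/|\mathcal V|\le1$ and $\sum_v(H-H_v)\le H$.

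Hence $H\ge\kappa/320$ except with probability $e^{-\kappa/1280}$. Given these column features, the rows are independent. A Chernoff bound gives $W\ge H/2$ except with probability $e^{-H/8}$. Every hit is an error, so the lemma follows. ∎

## Appendix F. Generating function

This appendix concerns the doubled instance, with $N=2n$ rows. The constants $L$, $\sigma$ and $|\mathcal V|$ keep their original values. As in [7], we compare the posterior weight of the true matching with that of its competitors. Here the competitors need not be matchings.

A *marked graph* is a bipartite graph on all the rows and columns whose components have the following forms:

- single edges and isolated columns;
- two-edge paths centered at a row, with one edge marked;
- two-edge paths centered at a column, with one edge marked;
- three-edge paths, with both outer edges marked.

Let $j_1,j_2,j_3$ count the components of the last three forms. Define
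$$Z_\varphi=\sum_\Gamma e^{\langle\mathbf G,\Gamma\rangle-L(j_1+j_3)+\sigma(j_1-j_2)}\prod_{e\text{ marked}}\varphi(G_e),$$
where $\Gamma$ runs over the marked graphs. The terms with $j_1=j_2=j_3=0$ sum to $Z=\sum_{\mathbf m}e^{\langle\mathbf G,\mathbf m\rangle}$, a sum over matchings. Thus $Z_\varphi\ge Z$, and $\Lambda=\log Z-\langle\mathbf G,M\rangle$.

**Lemma 6.** Put $\bar\varphi=\mathbb E_P\varphi(G)$. Then $\mathbb E\log(Z_\varphi/Z)\le10n\bar\varphi$.

*Proof.* Let $\mathbb E_0$ refer to the model with no true pairs, in which all features, or all edge weights, are independent. There are $\mathcal N=(N+2s)!/(2s)!$ matchings, and the data have density $Z/\mathcal N$ with respect to this model. Hence $\mathbb E[Z_\varphi/Z]=\mathbb E_0Z_\varphi/\mathcal N$.

Under $\mathbb E_0$, different components are independent. Integrating out a leaf whose edge carries the factor $e^G$ gives $1$. So a single edge contributes $1$, and a two-edge path contributes $\bar\varphi$. A three-edge path contributes at most $\bar\varphi$, as we see by bounding one of its factors $\varphi$ by $1$.

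Given $j_1,j_2,j_3$, there are $N-j_1-2j_2-2j_3$ single edges and $2s-j_1+j_2$ isolated columns. The number of such marked graphs is
$$\frac{N!\,(N+2s)!}{(N-j_1-2j_2-2j_3)!\,(2s-j_1+j_2)!\,j_1!\,j_2!\,j_3!}\le\mathcal N\,\frac{N^{j_1+2j_2+2j_3}(2s+1)^{j_1-j_2}}{j_1!\,j_2!\,j_3!}.$$
Since $(2s+1)e^\sigma=2|\mathcal V|$, summing over $j_1,j_2,j_3$ gives
$$\mathbb E[Z_\varphi/Z]\le\exp\Big(\bar\varphi\Big(2N+\frac{N^2}{2|\mathcal V|}+\frac{N^2}{|\mathcal V|}\Big)\Big)\le e^{10n\bar\varphi}.$$
Jensen's inequality finishes the proof. ∎

**Lemma 7 (Packing bound).** Every $\varphi$-packing satisfies (6).

*Proof.* **Averaging over the half that is kept.** Let $w^0(C)$ be the weight of $C$ computed with $\delta=0$ and without the term $|C|/3$. At most $2|C|$ terms of the gain involve $\delta$, so
$$w_\varphi(C)\le e^{2|C|/3}w^0(C)\le2^{|C|}w^0(C).$$
Fix the doubled instance and its true matching. For each of its moves $C$, let $\bar\xi_C$ be the conditional mean of $\xi_C$, taking $\xi_C=0$ when a user of $C$ is discarded. All users of $C$ are kept with probability at most $2^{-|C|}$. Hence $\bar\xi_C\le w^0(C)$.

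The conditions defining the two types of packing survive averaging. In both cases, whenever $\bar\xi_C>0$,
$$\sum_{C'\text{ meeting }C}\bar\xi_{C'}\le1,\tag{10}$$
where the sum includes $C$ itself.

**A lower bound on a partition function.** We use the occupancy argument for the hard-core model, as in [15]. For $\theta\in(0,1]$, let
$$\Xi(\theta)=\sum_{\mathcal F}\prod_{C\in\mathcal F}\theta\bar\xi_C,$$
where $\mathcal F$ runs over families of moves with disjoint sets of users. Draw $\mathcal F$ with probability proportional to its term. Then
$$\Pr[C\in\mathcal F]=\theta\bar\xi_C\Pr[\text{no member of }\mathcal F\text{ meets }C].$$
This is at most $\theta\bar\xi_C$. A union bound and (10) then show that it is at least $\theta\bar\xi_C(1-\theta)$. Since $\theta\,\Xi'(\theta)/\Xi(\theta)$ is the mean size of $\mathcal F$, integration over $\theta$ gives
$$\log\Xi(1)\ge\tfrac12\sum_C\bar\xi_C.$$

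**Comparison with $Z_\varphi$.** Given a family $\mathcal F$, modify $M$ as follows. Add the false pair of every step that does not start at $*$. Delete the true pairs of the inner users and of the users on cycles. Mark the steps at free ends.

Every chain in $\mathcal F$ has $h\ge2$, so the result is a marked graph $\Gamma$. A free start of an open chain gives a two-edge path centered at a row. A free finish of an open chain gives one centered at a column. A closed chain gives a three-edge path. The family can be read off from $\Gamma$ and $M$, so different families give different graphs.

The graph $\Gamma$ has $N+j_1+j_3$ edges. The number of chains ending at spare columns, minus the number starting at $*$, equals $j_1-j_2$. Therefore the term of $\Gamma$ in $Z_\varphi$ is exactly $e^{\langle\mathbf G,M\rangle}\prod_{C\in\mathcal F}w^0(C)$. It follows that $\Xi(1)\le Z_\varphi e^{-\langle\mathbf G,M\rangle}$, and so
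$$\tfrac12\sum_C\bar\xi_C\le\Lambda+\log(Z_\varphi/Z).$$
The event $\mathcal A$ is determined by the doubled instance and its true matching, and $\log(Z_\varphi/Z)\ge0$. Multiply by $1_{\mathcal A}$, take expectations, and apply Lemma 6. ∎

## Appendix G. Statistics of the information density matrix

**Lemma 8.** Assume Condition 1, label the columns so that $M(i)=i$, and fix finitely many distinct pairs $e$. Put $\epsilon_e=1$ for true pairs and $\epsilon_e=-1$ for false pairs. The vector $(G_e/\log n)_e$ satisfies a large deviation principle with speed $\log n$ and rate function
$$I(\mathbf a)=\sum_e\frac{(a_e-\epsilon_ex)^2}{4x}.$$

*Proof.* By the Gärtner–Ellis theorem [16, Theorem 2.3.6], it suffices to show that, for all fixed real $\theta_e$,
$$\log\mathbb E\exp\Big(\sum_e\theta_eG_e\Big)=\zeta\sum_e(\epsilon_e\theta_e+\theta_e^2)+o(\zeta).\tag{11}$$
In planted matching, the $G_e$ are independent with laws $\mathcal N(\epsilon_e\zeta,2\zeta)$, so (11) holds with no error term.

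For databases, the left side of (11) is a sum over coordinates. A coordinate with correlation $\rho$ contributes to $G_{uv}$ the amount
$$-\tfrac12\log(1-\rho^2)+\frac{2\rho X_uY_v-\rho^2(X_u^2+Y_v^2)}{2(1-\rho^2)}.$$
Its mean is $\epsilon_e\rho^2/2+O(\rho^4)$. The products $X_uY_v$ are orthonormal at $\rho=0$, so the covariance matrix of these contributions is $\rho^2\mathbf I+O(|\rho|^3)$.

Their joint moment generating function is a Gaussian integral, which is analytic in $\rho$ near $0$. Its logarithm is therefore
$$\tfrac{\rho^2}2\sum_e(\epsilon_e\theta_e+\theta_e^2)+O(|\rho|^3).$$
Condition 1 gives $\frac12\sum_i\rho_i^2=(1+o(1))\zeta$ and $\sum_i|\rho_i|^3=o(\zeta)$. Summing over coordinates proves (11). ∎
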